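# Coherence of Combination Formulas for Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula for combining predictive distributions is coherent if, in some prediction space, it turns distinct ideal forecasts into the conditional distribution of the outcome given all of them. For every smooth formula that acts pointwise on continuous cumulative distribution functions, we determine the supremum of the probability with which this can happen. It is the value of a maximum flow problem whose only constraints come from the uniformity of the components' probability integral transforms. In this sense, probabilistic calibration is the only obstacle to coherence. For two experts whose distribution functions are $\Delta$ apart, the least failure probability of the equally weighted linear pool is asymptotic to $\Delta^3$. Over a wide range of parameters, the symmetric beta-transformed linear pool can be exact outside an event of arbitrarily small probability. By a separate construction, we show that the spread-adjusted linear pool is coherent if and only if its spread parameter is less than one, which answers a question of Gneiting and Ranjan.

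## 1 Introduction

Users of probabilistic forecasts often hold several predictive distributions for the same quantity and need to reduce them to one. The best possible reduction is the conditional distribution of the outcome given all the forecasts. In practice it is replaced by a simple formula, such as the linear pool (Stone 1961), its spread-adjusted version (Berrocal, Raftery and Gneiting 2007), or its beta transform (Ranjan and Gneiting 2010; Bassetti, Casarin and Ravazzolo 2018). Wang et al. (2023) review these methods.

Dawid, DeGroot and Mortera (1995) asked when such a formula can equal the conditional distribution, given that each expert uses her own information correctly. They called formulas with this property coherent. Gneiting and Ranjan (2011) extended the notion from binary to real-valued outcomes, proved that linear and many generalized linear pools are incoherent, and left the spread-adjusted and beta-transformed pools as an open problem.

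Related negative results concern averages of calibrated densities (Hora 2004), strict means under finite information (Satopää 2017) and quantile averages (Krüger 2026). Positive results typically derive a formula from a specific model, as in Lichtendahl et al. (2022). In the binary case, Guo, Li and Mu (2026) fix the joint law of calibrated forecasts and optimize over the compatible conditional probabilities. We are not aware of a general method that starts from a formula for continuous distributions and decides how far it can be justified.

This paper supplies such a method for formulas that act pointwise on cumulative distribution functions (CDFs). An ideal forecast has a uniform probability integral transform (PIT), and this limits the probability with which a formula can be exact. Uniformity of the PIT is a single unconditional requirement and is much weaker than being ideal. Nevertheless, we show that the resulting bound is sharp for every smooth formula.

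Section 2 proves this result. It also identifies, up to closure, all patterns of disagreement among ideal forecasts under which a formula can be exact. The construction uses a combinatorial theorem that Jakobsen, Sørensen and Conitzer (2016) applied to the timing of games. Section 3 treats the traditional, spread-adjusted and beta-transformed linear pools. Section 4 discusses the scope of the results, and an appendix contains the construction for the spread-adjusted pool.

## 2 Combination formulas and coherence

### 2.1 Prediction spaces

We use the setting of Gneiting and Ranjan (2011). A *prediction space* is a probability space $(\Omega,\mathcal A,\mathbb Q)$ with a real-valued outcome $Y$, sub-$\sigma$-algebras $\mathcal A_1,\dots,\mathcal A_k$, and random CDFs $F_1,\dots,F_k$, where $F_i$ is $\mathcal A_i$-measurable. Throughout, $k\ge2$ and $F=(F_1,\dots,F_k)$. We identify a CDF with its measure and write $\mathcal L$ for a law. The class $\mathcal C$ consists of the continuous CDFs, and $\mathcal D^+$ of those that are strictly increasing on $\mathbb R$ and have a density.

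The forecast $F_i$ is *ideal* if $F_i=\mathcal L(Y\mid\mathcal A_i)$. A continuous forecast is *probabilistically calibrated* if its PIT $F_i(Y)$ is uniform. Ideal forecasts are probabilistically calibrated.

**Definition 2.1** (Gneiting and Ranjan 2011). A combination formula $G$ is *coherent* relative to a class $\mathcal F$ if there is a prediction space in which

- (C1) each $F_i$ is ideal and belongs to $\mathcal F$;
- (C2) $\mathbb Q(F_i\ne F_j)>0$ whenever $i\ne j$;
- (C3) $\mathcal L(Y\mid F)=G(F)$ almost surely.

We refine this property to a number.

**Definition 2.2.** The formula $G$ is *exact* on an event $E\in\sigma(F)$ if $\mathcal L(Y\mid F)=G(F)$ almost surely on $E$. Its *degree of coherence* $\kappa(G)$ is the supremum of $\mathbb Q(E)$ over all such events, in all prediction spaces that satisfy (C1) and (C2) with $\mathcal F=\mathcal C$.

### 2.2 Local combination formulas

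A formula is *local* if
$$G(F)(y)=g(F_1(y),\dots,F_k(y)),$$
where $g:[0,1]^k\to[0,1]$ is continuous and nondecreasing, with $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$.

Let $|\cdot|$ be the maximum norm, and put $d(u)=\min(|u|,|\mathbf 1-u|)$. A local formula is *smooth* if $g$ is continuously differentiable on the cube, its partial derivatives $g_j$ are positive except possibly at $\mathbf 0$ and $\mathbf 1$, and
$$g_j(v)/g_j(u)\to1\qquad\text{as}\qquad |v-u|/d(u)\to0. \tag{1}$$
Condition (1) is automatic if the $g_j$ are positive everywhere. Beta-transformed linear pools with positive weights and parameters $\alpha,\beta\ge1$ are smooth, and so are finite mixtures of smooth formulas.

A *path* is a map $\gamma:[0,1]\to[0,1]^k$ with nondecreasing coordinates that satisfy $\sum_i\gamma_i(s)=ks$. The coordinates are $k$-Lipschitz, so the set $\Gamma$ of paths is compact under uniform convergence. Every continuous nondecreasing curve from $\mathbf 0$ to $\mathbf 1$ traces a unique path. In particular, $y\mapsto F(y)$ traces a path $\gamma_F$, which is the joint P–P plot of the forecasts.

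For a continuous function $\psi$, the line integral $\int_\gamma\psi(u_i)\,dg$ is continuous in $\gamma$. At $\gamma=\gamma_F$ it equals $\int\psi(F_i)\,dG(F)$.

**Definition 2.3.** A finite measure $\lambda$ on $\Gamma$ is *admissible* for $G$ if
$$\int_\Gamma\int_\gamma\psi(u_i)\,dg\;\lambda(d\gamma)\le\int_0^1\psi(t)\,dt \tag{2}$$
for all $i$ and all continuous $\psi\ge0$.

One may think of $\lambda$ as a flow through the cube, and of each expert's uniform PIT histogram as a capacity.

### 2.3 Calibration and coherence

**Proposition 2.4.** *Suppose that the components are continuous and probabilistically calibrated, and that a local formula is exact on $E$. Then $\mathbb Q(E\cap\{\gamma_F\in\cdot\})$ is admissible.*

*Proof.* We have $\int_0^1\psi=\mathbb E\,\psi(F_i(Y))\ge\mathbb E\big[1_E\int\psi(F_i)\,dG(F)\big]$. ∎

Our main result is that there is no further constraint, even when the components must be ideal.

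**Theorem 2.5.** *Let $G$ be a smooth local formula, let $\lambda\neq0$ be admissible, and let $F_0\in\mathcal D^+$. There are prediction spaces with measures $\mathbb Q_n$ and events $E_n$ such that*

*(a) $Y$ has law $F_0$, and the components are ideal, satisfy (C2) and take finitely many values, all in $\mathcal D^+$;*

*(b) $G$ is exact on $E_n$;*

*(c) $\mathbb Q_n(E_n\cap\{\gamma_F\in\cdot\})\to\lambda$ weakly.*

We prove this in Section 2.4. It determines the degree of coherence.

**Theorem 2.6.** *For a smooth local formula,*
$$\kappa(G)=\max_{\lambda\text{ admissible}}\lambda(\Gamma)=\inf\Big\{\sum_{i=1}^k\int_0^1\psi_i\;:\;\int_\gamma\sum_{i=1}^k\psi_i(u_i)\,dg\ge1\text{ for all }\gamma\in\Gamma\Big\}, \tag{3}$$
*where the $\psi_i$ are continuous and nonnegative. In particular, $\kappa(G)=1$ if and only if (C3) holds in some prediction space with continuous, probabilistically calibrated components. For an arbitrary local formula, the maximum and the infimum agree and bound $\kappa(G)$ from above.*

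*Proof.* The admissible measures form a weakly compact set, so the maximum exists. The upper bound is Proposition 2.4, and the lower bound is Theorem 2.5.

Let $\ell_\psi(\gamma)$ denote the line integral in (3), and normalize $\sum_i\int\psi_i=1$. For a probability measure $P$ on $\Gamma$, the measure $mP$ is admissible exactly when $m\sup_\psi\int\ell_\psi\,dP\le1$. The minimax theorem (Sion 1958) gives
$$\min_P\sup_\psi\int\ell_\psi\,dP=\sup_\psi\min_\gamma\ell_\psi(\gamma).$$
Taking reciprocals proves the second equality in (3).

If an admissible $\lambda$ has mass one, then (2) holds with equality. Draw $\gamma$ from $\lambda$, regard its coordinates as CDFs on $[0,1]$, and draw $Y$ from $g\circ\gamma$. This gives probabilistically calibrated components that satisfy (C3). The converse follows from Proposition 2.4. ∎

For binary outcomes, Gneiting and Ranjan (2011) showed that a probabilistically calibrated forecast is ideal relative to the $\sigma$-algebra it generates. This fails for continuous outcomes. Yet the degree of coherence of a smooth local formula is the same under either requirement.

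### 2.4 Construction of the prediction spaces

The idea is to place the outcome on a random scale, chosen so that an expert's own quantiles tell her almost nothing about how they interlace with the quantiles of the others. Such scales exist by the following result.

**Lemma 2.7** (Jakobsen 2015; Jakobsen et al. 2016, Theorem 10). *For every $N$ and $\delta>0$ there are bounded random integers $X_1<\dots<X_N$ with the following property. If $I,J\subseteq\{1,\dots,N\}$ have equal size, the laws of $\{X_l:l\in I\}$ and $\{X_l:l\in J\}$ are within $\delta$ in total variation.*

This yields forecasts that are approximately ideal. Most of the work lies in making them ideal while keeping the formula exact.

*Proof of Theorem 2.5.* Write $m=\lambda(\Gamma)$.

**Step 1: The corners.** We claim that
$$m\sum_jg_j(\mathbf 0)\le1\qquad\text{and}\qquad m\sum_jg_j(\mathbf 1)\le1. \tag{4}$$
Put $c_j=g_j(\mathbf 0)$, and suppose that $A=\sum_jc_j>0$. Given $\varepsilon\in(0,1)$, we have $g(u)\ge(1-\varepsilon)\sum_jc_ju_j$ near $\mathbf 0$. To see this, first set the coordinates with $c_j=0$ to zero. Moreover, $g(u)$ is small only near $\mathbf 0$. Hence, for $\psi(t)=(x-t)^+$ with $x$ small, convexity gives
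$$\sum_i\frac{c_i}{A}\,\psi(u_i)\ge\psi\Big(\frac{g(u)}{(1-\varepsilon)A}\Big)\qquad\text{for all }u.$$
Integrating and using (2), we obtain $m(1-\varepsilon)Ax^2/2\le x^2/2$. This proves the first claim. The second follows by reflection.

**Step 2: Regularizing the flow.** Fix $\varepsilon\in(0,\frac14)$, and let $\delta\le\varepsilon$ be small. Let $\xi_1,\dots,\xi_k$ be independent, with the symmetric triangular density on $[\delta/2,(1+\varepsilon)\delta/2]$. This density is continuous and at most $4/(\varepsilon\delta)$.

Let $\gamma^\xi$ be the path that runs straight from $\mathbf 0$ to $\xi$, follows $\xi+(1-\delta)\gamma$, and then runs straight to $\mathbf 1$. It is within $(k+1)\delta$ of $\gamma$. With $\gamma^\xi$ in place of $\gamma$, the left-hand side of (2) defines a measure on $[0,1]$, whose density we now bound. For fixed $\xi$, the three pieces of $\gamma^\xi$ contribute on disjoint intervals.

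By (4), the straight pieces contribute density at most $(1+o(1))/(1-\varepsilon)$ as $\delta\to0$.

On the middle piece, $v=\xi+(1-\delta)u$ satisfies $|v-u|\le\delta$. By (1) and uniform continuity, there is a constant $J=J(\varepsilon)$ such that
$$g_j(v)\le(1+\varepsilon)g_j(u)+o(1)\,1\{d(u)\le J\delta\}.$$
By (2), the first term contributes density at most $1+\varepsilon$. The second term does not involve $\xi$ and has total mass $o(\delta)$. After averaging over $\xi_i$, it contributes density $o(1)$. We may therefore fix $\delta$ so that the averaged density is at most $1+2\varepsilon$.

Because $\xi_i$ has a continuous density, the averaged density at $t$ contributed by the middle piece of $\gamma^\xi$ is jointly continuous in $(t,\gamma)$. The straight pieces do not depend on $\gamma$. Paths whose coordinates have slopes bounded away from zero are dense in $\Gamma$. Hence we can replace $\lambda$ by a nearby measure of the same mass, supported on finitely many such paths, and keep the density below $1+3\varepsilon$. Finally, we divide the mass by $1+4\varepsilon$.

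The resulting measures converge weakly to $\lambda$ as $\varepsilon\to0$, so it suffices to prove the theorem for one of them. Denote it by $mP$, where $P$ is the law of the perturbed path and $m$ is now the reduced mass.

From here on, $\gamma$ has law $P$. Let $\gamma[j,t]$ be the point of $\gamma$ whose $j$th coordinate is $t$. All slopes $du_i/du_j$ along $\gamma$ are bounded by a constant $C$. Consequently there are $\zeta>0$ and $\theta<1$ such that the functions $a_j=g_j+\zeta$ satisfy
$$m\,\mathbb E\int_\gamma\psi(u_i)\sum_ja_j(u)\,du_j\le\theta\int_0^1\psi\qquad(\psi\ge0), \tag{5}$$
$$m\sum_ja_j(\mathbf 0)<\theta,\qquad m\sum_ja_j(\mathbf 1)<\theta. \tag{6}$$
Furthermore, for each $\eta>0$ there is a constant $C_\eta$ such that
$$\gamma[j,t]_i\ \text{ has density at most }C_\eta\qquad(i\ne j,\ \eta\le t\le1-\eta). \tag{7}$$
Indeed, given $\xi_j$ and the unperturbed path, this coordinate is an affine function of $\xi_i$ with slope bounded away from zero.

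**Step 3: A weight function.** For $\rho=(\rho_1,\dots,\rho_k)$ define
$$(K\rho)_j(t)=m\,\mathbb E\Big[a_j(\gamma[j,t])\sum_i\rho_i(\gamma[j,t]_i)\Big].$$
The operator $K$ is positive and preserves continuity. We show that
$$K\rho\le\theta_1\rho\quad\text{for some continuous }\rho\ge1\text{ and some }\theta_1<1. \tag{8}$$

Write $\|\rho\|_1=\sum_j\int|\rho_j|$. By (5), $\|K\rho\|_1\le\theta\|\rho\|_1$. Thus $\rho^L=\sum_{l=0}^LK^l1$ satisfies
$$\|\rho^L\|_1\le k/(1-\theta),\qquad \rho^L\le1+K\rho^L.$$
Choose $\eta<1/(2C)$ so small that (6) remains true when each $a_j$ is replaced by its maximum within distance $C\eta$ of the corner.

Inequality (5) and continuity give $m\,\mathbb E\,a_j(\gamma[j,t])\le\theta$ for all $t$. Together with (7), this yields
$$\rho^L_j(t)\le1+\theta\rho_j^L(t)+\text{const}\cdot\|\rho^L\|_1\qquad(\eta\le t\le1-\eta).$$
Hence $\rho^L_j\le C_1$ on this interval, uniformly in $L$. By the choice of $\eta$, the quantity $z=\sum_j\max_{[0,\eta]}\rho_j^L$ satisfies $z\le k+\theta(z+kC_1)$. The same argument applies near $1$.

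Therefore $\rho=\sum_{l\ge0}K^l1$ is bounded by some $C_2$, and
$$K\rho=\rho-1\le(1-1/C_2)\rho.$$
This also shows that $K^l1\le C_2(1-1/C_2)^l$. The series thus converges uniformly, so $\rho$ is continuous and (8) holds.

**Step 4: Signals.** Let $n$ be large. In the rest of the proof, limits refer to $n\to\infty$. Take $X_1,\dots,X_N$ from Lemma 2.7, with $N=k(n+1)$ and accuracy $n^{-2}$, independently of $\gamma$.

Consider the points $\gamma[i,l/n]$ for $i=1,\dots,k$ and $l=0,\dots,n$. List the distinct ones in their order along $\gamma$, and assign to them the locations $X_1,X_2,\dots$ on the real line. Interpolation gives a continuous nondecreasing parametrization $y\mapsto u(y)$ of $\gamma$ by $y\in\mathbb R$.

The signal $S_i$ is the set of the $n+1$ locations assigned to the points $\gamma[i,l/n]$. It takes finitely many values. Let $U_i$ be the piecewise linear CDF with values $0,1/n,\dots,1$ at these locations. It is a function of $S_i$, and $U=(U_1,\dots,U_k)$ satisfies
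$$|U(y)-u(y)|\le1/n,\qquad |U(y)-\gamma[j,U_j(y)]|\le(C+1)/n. \tag{9}$$

The law of $S_i$ given $\gamma$ is within $n^{-2}$ of a fixed law. It follows that the total variation distance between $\mathcal L(\gamma\mid S_i)$ and $P$ has mean at most $2n^{-2}$. Call $S_i$ *typical* if this distance is at most $1/n$. This event has probability at least $1-2/n$.

**Step 5: Forecasts.** A *field* is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of random finite measures on $\mathbb R$, where $\mu_i$ is a function of $S_i$. Define a positive linear operator on fields by
$$(M\mu)_i(dy)=m\,\mathbb E\Big[\sum_j1\{S_j\text{ typical}\}\,a_j(U(y))\,\mu_j(dy)\;\Big|\;S_i\Big].$$
We need two properties of $M$.

First, $M$ contracts the weighted mass $\|\mu\|_\rho=\sum_i\mathbb E\int\rho_i(U_i)\,d\mu_i$. For typical $S_j$, (9) gives
$$m\,\mathbb E\Big[a_j(U(y))\sum_i\rho_i(U_i(y))\;\Big|\;S_j\Big]=(K\rho)_j(U_j(y))+o(1),$$
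uniformly in $y$ and $S_j$. By (8), there is a $\theta_2<1$ such that, for all large $n$ and all fields,
$$\|M\mu\|_\rho\le\theta_2\|\mu\|_\rho. \tag{10}$$

Second, $M$ has a deterministic limit. Let $H=(H_1,\dots,H_k)$ consist of nondecreasing Lipschitz functions on $[0,1]$ that vanish at $0$, and put
$$(K^*H)_i(t)=m\,\mathbb E\int_{\gamma\cap\{u_i\le t\}}\sum_ja_j(u)\,dH_j(u_j).$$
By (5), $K^*$ multiplies the largest Lipschitz constant by at most $\theta$. Say that a sequence of fields, indexed by $n$, *tracks* $H$ if
$$\mathbb E\sup_y\big|\mu_i(-\infty,y]-H_i(U_i(y))\big|\to0\qquad\text{for all }i.$$
We claim that $M\mu$ then tracks $K^*H$. The main point is that
$$\mathbb E\sup_y\Big|\int_{-\infty}^ya_j(U)\,d\mu_j-\int_{\gamma\cap\{u_i\le U_i(y)\}}a_j(u)\,dH_j(u_j)\Big|\to0. \tag{11}$$
To verify (11), use (9) to replace $a_j(U)$ by $a_j(u)$, and approximate $a_j$ uniformly by a Lipschitz function. Such a function has uniformly bounded variation along monotone curves. Integration by parts therefore allows us to replace the CDF of $\mu_j$ by $H_j(u_j(y))$. Moving the endpoint from $u_i(y)$ to $U_i(y)$ costs $O(1/n)$.

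The indicator of typicality is negligible, since the mass of $\mu_j$ converges in mean to a constant. The second integral in (11) is a bounded function of $\gamma$ and $U_i(y)$. Conditioning on $S_i$ and replacing $\mathcal L(\gamma\mid S_i)$ by $P$ now proves the claim.

Let $\mathrm{id}$ be the tuple of identity functions, and put $R=\mathrm{id}-K^*\mathrm{id}$. Each $R_i$ is nondecreasing, and $R_i(1)$ does not depend on $i$. Let $\tau_i$ be the measure that spreads mass $R_i(l/n)-R_i((l-1)/n)$ uniformly over the $l$th gap of $S_i$, for $l=1,\dots,n$, plus $1/n$ times the standard normal law. Then $\tau$ tracks $R$. Define
$$\mu=\sum_{l\ge0}M^l\tau,\qquad\text{so that}\qquad\mu=\tau+M\mu.$$
By (10), the series converges geometrically in weighted mass, uniformly in $n$. The sum of its first $L$ terms tracks $\mathrm{id}-(K^*)^L\mathrm{id}$, which is within $\theta^L$ of $\mathrm{id}$. Hence $\mu$ tracks $\mathrm{id}$.

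Set $F_i=\mu_i/\mu_i(\mathbb R)$. This is a function of $S_i$ and has a positive density. We also have
$$\mathbb EF_i-\mathbb EF_j\to0\quad\text{in total variation}. \tag{12}$$
Indeed, $\mu_i(\mathbb R)\to1$ in mean, and $\mathbb E(M\mu)_i$ does not depend on $i$. Also, $\mathbb E\tau_i-\mathbb E\tau_j\to0$, because $R_i(1)=R_j(1)$ and the endpoints of every gap have a joint law within $n^{-2}$ of that of $(X_1,X_2)$.

Let $D$ be the event that all signals are typical and $\sup_y|\mu_j(-\infty,y]-U_j(y)|\le\varepsilon_n$ for all $j$. Choose $\varepsilon_n\to0$ so slowly that $\mathbb P(D)\to1$. On $D$, the path $\gamma_F$ is within $o(1)$ of $\gamma$. Since $a_j=g_j+\zeta$, for large $n$ we have on $D$
$$dG(F)=\sum_jg_j(F)\,dF_j\le\frac1{1+\varepsilon_n}\sum_ja_j(U)\,d\mu_j.$$
Thus $m\,\mathbb E[1_DG(F)\mid S_i]\le(M\mu)_i/(1+\varepsilon_n)$ as measures. The left-hand side vanishes unless $\mu_i(\mathbb R)\le1+\varepsilon_n$. It follows that
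$$\nu_i:=F_i-m\,\mathbb E[1_DG(F)\mid S_i]\ \ge\ \tau_i/\mu_i(\mathbb R). \tag{13}$$
The remainder $\nu_i$ is therefore a measure with a positive density.

**Step 6: Completing the space.** The measures $\bar\nu_i=\mathbb E\nu_i$ have mass $1-m\mathbb P(D)$. By (12), they differ from one another by $o(1)$ in total variation.

Make a second copy of the construction, translated by $h>0$, with its own signals and with mean remainders $\bar\nu_i'$. Choose $h$ so small that $\bar\nu_i'$ is within $1/n$ of $\bar\nu_i$ in total variation. By avoiding finitely many values of $h$, we ensure that the copies have no forecast in common. Let $\chi$ be $1-1/n$ times the minimum of the $2k$ measures $\bar\nu_i,\bar\nu_i'$.

Given $Y=y$, a *residual signal* for expert $i$ from the first copy takes the value $S$ with probability
$$\mathbb P(S_i=S)\,\frac{d\nu_{i,S}}{d\bar\nu_i}(y),$$
where $\nu_{i,S}$ is the value of $\nu_i$ when $S_i=S$. Residual signals from the second copy are defined likewise.

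We define a finite measure on signals and outcomes as the sum of the following three parts, together with their counterparts in which the two copies are interchanged.

1. Draw $(S_1,\dots,S_k)$ from the first copy with weight $m\mathbb P(\,\cdot\cap D)$. Then draw $Y$ from $G(F)$.
2. Draw $Y$ from $\chi$. Give expert $1$ a residual signal from the first copy, and give the others residual signals from the second copy, independently given $Y$.
3. For each $i$, split $\bar\nu_i-\chi$ into two measures with positive densities, whose normalizations differ from all forecasts in both copies. For each piece, draw $Y$ from it and give expert $i$ a residual signal from the first copy. Give the others a new signal that names the piece.

For the splitting in part 3, multiply by $\frac12\pm t\,1\{y>0\}$. All but finitely many $t\in(0,\frac12)$ will do.

The total mass is $2+o(1)$. Normalize it to obtain $\mathbb Q_n$, and let $\mathcal A_i$ be generated by the signal of expert $i$. By (13), the joint weight of her signal $S$ and the outcome is, before normalization, $\mathbb P(S_i=S)F_{i,S}(dy)$. Her ideal forecast at $S$ is therefore the forecast $F_{i,S}$ constructed in Step 5. At a new signal, her ideal forecast is the normalized piece. Part 3 ensures (C2).

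Let $E_n$ be the event that part 1 or its counterpart is used. No tuple of forecasts that occurs on $E_n$ occurs elsewhere. Hence $E_n\in\sigma(F)$, and $G$ is exact on $E_n$. Since $\mathbb P(D)\to1$ and $\gamma_F$ is within $o(1)$ of $\gamma$ on $D$, the measures in (c) converge to $mP$.

Finally, apply the increasing homeomorphism of $\mathbb R$ that carries the law of $Y$ to $F_0$. It preserves paths, exactness and the property of being ideal. Each of the finitely many forecasts is now dominated by a multiple of $F_0$, so it has a density and belongs to $\mathcal D^+$. ∎

## 3 Linear and nonlinear pools

In this section the weights $w_1,\dots,w_k$ are strictly positive and sum to one, and $w^*=\max_iw_i$.

### 3.1 Linear pool

The linear pool is incoherent, but its degree of coherence is one, because the experts may nearly agree. The informative question is how much disagreement it tolerates.

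Let $k=2$ and $G(F)=\frac12(F_1+F_2)$. Define $\kappa_\Delta$ as in Definition 2.2, with the added requirement that $\sup_y|F_1(y)-F_2(y)|\ge\Delta$ on $E$.

**Theorem 3.1.** *For $0<\Delta<1$,*
$$\frac1{1+\Delta^3/(1-\Delta)^3}\le\kappa_\Delta\le\frac1{1+\Delta^3}.$$
*In particular, $1-\kappa_\Delta\sim\Delta^3$ as $\Delta\to0$.*

*Proof.* Write a path as $(s+e(s),s-e(s))$, where $e$ is $1$-Lipschitz and vanishes at both ends. Then $dg=ds$. If $\max|e|\ge\Delta/2$, we have
$$\int_\gamma\tfrac12\sum_i(u_i-\tfrac12)^2\,dg=\tfrac1{12}+\int_0^1e^2\ge\tfrac1{12}(1+\Delta^3).$$
Proposition 2.4 gives the upper bound.

For the lower bound, draw $a$ from the density
$$p(a)=12(1-\Delta)^{-3}\min(a,1-\Delta-a)^2,\qquad 0\le a\le1-\Delta.$$
Follow the diagonal to $(a,a)$, pass along two sides of a square to $(a+\Delta,a+\Delta)$, and continue along the diagonal. Choose the orientation by a fair coin. For either expert, the measure on the left of (2) has density
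$$1+\frac12\Big(\Delta\,\frac{p(t-\Delta)+p(t)}2-\int_{t-\Delta}^tp\Big).$$
Extended by zero, $p$ satisfies $p''\le24/(1-\Delta)^3$ in the sense of distributions. The error formula for the trapezoidal rule therefore bounds the density by $1+\Delta^3/(1-\Delta)^3$.

Dividing the path law by this number gives an admissible measure. Apply Theorem 2.5 to this measure with some $\Delta'>\Delta$ in place of $\Delta$, and let $\Delta'\downarrow\Delta$. ∎

For example, $0.984<\kappa_{0.2}<0.993$. The incoherence of the linear pool can thus be confined to rare events, even under substantial disagreement.

### 3.2 Spread-adjusted linear pool

For $H\in\mathcal D^+$ with median $x$, let $H^{(c)}$ be the law of $x+c(X-x)$, where $X\sim H$ and $c>0$. The spread-adjusted linear pool is
$$G_c(F)=\sum_iw_iF_i^{(c)}.$$
It is not local, so Section 2 does not apply. Here we can decide coherence in the original sense.

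**Theorem 3.2.** *The spread-adjusted linear pool is coherent relative to $\mathcal D^+$ if and only if $c<1$.*

*Proof.* The case $c=1$ is the linear pool, which is incoherent by Theorem 3.2 of Gneiting and Ranjan (2011).

Let $c>1$, and suppose that (C1) and (C3) hold. Then $F_i=\mathbb E[G_c(F)\mid F_i]$. The concentration function $Q(H,t)=\sup_y(H(y+t)-H(y))$ is convex in $H$. Hence $q(t)=\sum_iw_i\,\mathbb E\,Q(F_i,t)$ satisfies
$$q(t)\le\mathbb E\,Q(G_c(F),t)\le q(t/c).$$
Iterating and using the continuity of the $F_i$, we obtain $q(t)=0$ for all $t>0$, which is impossible.

For $c<1$, the appendix constructs a prediction space that satisfies (C1)–(C3). ∎

### 3.3 Beta-transformed linear pool

More generally, consider
$$G_B(F)=B\Big(\sum_iw_iF_i\Big),$$
where $B$ is a CDF on $[0,1]$ with density $b$. Put
$$\kappa_B=\inf_{0<x\le1}\ \frac{x^2/2}{\max\big\{\int_0^xB,\ \int_{1-x}^1(1-B)\big\}}.$$
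Nonnegative continuous convex functions on $[0,1]$ are uniform limits of nonnegative combinations of the functions $(x-t)^+$ and $(t-1+x)^+$. Thus $\kappa_B$ is the largest number such that
$$\kappa_B\int\Psi\,dB\le\int_0^1\Psi\qquad\text{for all continuous convex }\Psi\ge0. \tag{14}$$

**Theorem 3.3.** *We have $\kappa(G_B)\le\kappa_B$. If $G_B$ is smooth, then*
$$\kappa(G_B)\ge\min\Big\{\kappa_B,\ \frac1{w^*\|b\|_\infty}\Big\}.$$
*In particular, a smooth formula with $w^*\|b\|_\infty\,\kappa_B\le1$ has $\kappa(G_B)=\kappa_B$.*

*Proof.* For convex $\Psi\ge0$ with $\int\Psi\,dB>0$, the functions $\psi_i=w_i\Psi/\int\Psi\,dB$ are feasible in (3), by Jensen's inequality. This proves the upper bound.

Conversely, let $\psi_1,\dots,\psi_k$ be feasible. By approximation from above, we may assume that they are piecewise linear. Let $\varphi_i\ge0$ be the greatest convex minorant of $\psi_i$, and put
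$$\Psi(s)=\min\Big\{\sum_i\varphi_i(u_i):\sum_iw_iu_i=s\Big\}.$$
Then $\Psi$ is continuous and convex, and $0\le\Psi\le\sum_i\varphi_i$.

Construct a path by traversing the linear pieces of $\varphi_1,\dots,\varphi_k$ one at a time, in increasing order of slope divided by $w_i$. This path attains the minimum that defines $\Psi$ at every $s$. Each resting coordinate sits at a point where $\psi_i=\varphi_i$. While coordinate $i$ moves, $dg\le w^*\|b\|_\infty\,du_i$. Feasibility and (14) now give
$$1\le\int\Psi\,dB+w^*\|b\|_\infty\sum_i\int(\psi_i-\varphi_i)\le\max\{\kappa_B^{-1},w^*\|b\|_\infty\}\sum_i\int\psi_i.$$
The lower bound follows from Theorem 2.6. ∎

**Corollary 3.4.** *Let $B$ be the beta CDF with parameters $\alpha$ and $\beta$.*

*(a) If $\min(\alpha,\beta)<1$, then $\kappa(G_B)=0$.*

*(b) If $\alpha,\beta\ge1$ and $\alpha\ne\beta$, then $0<\kappa(G_B)<1$.*

*(c) If $1\le\alpha=\beta\le\pi/(2w^*)^2$, then $\kappa(G_B)=1$.*

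*Proof.* In case (a), letting $x\to0$ shows that $\kappa_B=0$. In case (b), $x=1$ shows that $\kappa_B<1$, while $\kappa_B\ge1/\|b\|_\infty>0$.

In case (c), $B(t)-t$ is antisymmetric about $\frac12$ and nonpositive on $[0,\frac12]$, so $\kappa_B=1$. By the log-convexity of the gamma function,
$$\|b\|_\infty=\frac{2\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)}\le2\sqrt{\alpha/\pi}\le1/w^*.$$
Theorem 3.3 now applies. ∎

For $\alpha>1$, part (c) does not rest on near agreement among the experts. Under any admissible $\lambda$ of mass one, the PITs $Z_i$ are uniform and $\bar Z=\sum_iw_iZ_i$ has law $B$. Therefore
$$\sum_iw_i\,\mathbb E(Z_i-\bar Z)^2=\frac{\alpha-1}{6(2\alpha+1)}>0,$$
and the spaces of Theorem 2.5 have this disagreement in the limit.

The range in part (c) is wide. With equal weights and nonnegatively correlated uniform PITs, a symmetric beta law for $\bar Z$ must have $\alpha\le(3k-1)/2$, which is below the bound $\pi k^2/4$.

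**Example 3.5.** In their study of temperature forecasts, Gneiting and Ranjan (2011) estimated $\alpha=\beta=1.467$, with largest weight $0.295$. As a formula in the seven components with positive weight, their fitted pool has degree of coherence one. The spread parameters in their three examples are $0.783$, $0.768$ and $0.940$, all in the coherent range of Theorem 3.2.

**Example 3.6.** If $\alpha\ge1$ and $\beta=1$, then $\|b\|_\infty=\alpha$ and $\kappa_B=1/\alpha$. The formula $(\sum_iw_iF_i)^\alpha$ therefore has degree of coherence $1/\alpha$, whatever the weights and the number of experts.

## 4 Discussion

For smooth local formulas, a search over all information structures reduces to the linear program (3). Any lower bound on the probability that such a formula fails for ideal components is already implied by their PIT histograms. This explains why arguments about dispersion have been so effective in this subject, and it marks the limit of what other arguments can add.

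The results also give the two common nonlinear pools a Bayesian foundation. Shrinking each component about its median before averaging was proposed as an empirical correction, and it is coherent for every shrinkage factor. The symmetric beta transform, in the range of Corollary 3.4(c), is exact outside an event of arbitrarily small probability.

There are limitations. Theorem 2.6 evaluates a supremum and does not say when it is attained. For nonsmooth formulas, such as trimmed and probit pools, we have only the upper bound. For sharply concentrated transforms, Theorem 3.3 gives bounds rather than a closed form for (3).

Moreover, our spaces establish what is possible and are not proposed as models for data. The scales in Lemma 2.7 can have the size of a tower of exponentials. They resemble the diffuse priors behind the rank-based predictive inference of Hill (1968) and Lane and Sudderth (1978). It would be useful to know how the degree of coherence changes when the information available to each expert is bounded.

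## Appendix: Details for Theorem 3.2

Fix $c\in(0,1)$. It suffices to treat $k=2$. For general $k$, choose an index $i$ uniformly at random and announce it to all experts. Then use the space for two experts with weights $(w_i,1-w_i)$, giving the first forecast to expert $i$ and the second to all the others. Conditions (C1)–(C3) carry over.

### A Markov chain

Put $r=3/(c^2(1-c))$, and choose $\eta\in(0,\frac12)$ with $cr^{2\eta}<1$. Let $R_0=0$ and $R_{j+1}=\max(R_j\pm1,0)$, with independent signs that are positive with probability $\frac12+\eta$. Since $R_j/j\to2\eta$, the variable
$$W=\sum_{t\ge0}c^t\,r^{\max_{j\le t}R_j}$$
is finite almost surely. Put $e_n=\mathbb P(W>c^{1-n})$, which tends to zero. Choose $n_0\ge1$ such that $(\frac12+\eta)(1-e_n)\ge\frac12$ for $n>n_0$.

Let $\Pi=\prod_{n\ge1}[0,\bar p_n]$, where $\bar p_n=1$ for $n\le n_0$ and $\bar p_n=\frac12+\eta$ otherwise. Let $\mathcal K$ be the compact convex set of probability measures on $[1,1/c]\times\Pi$ with uniform first marginal.

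Consider a tree with a root $o$ at position $x_o=0$. For each sign and each $(a,p)\in[1,1/c]\times\Pi$, it has a ray whose vertex at depth $n\ge1$ has position $\pm ar^n$. Vertices of even depth belong to expert 1, and the others to expert 2.

Given $\Lambda\in\mathcal K$, define a Markov chain $(v_t)$ as follows. At a vertex of expert $i$, it stays with probability $w_i$ and moves otherwise. A move from the root goes to depth one on a ray chosen by $\Lambda$ and a fair sign. A move from depth $n$ goes outward with probability $p_n$, and inward otherwise. Let $H_v$ be the law of
$$V=(1-c)\sum_{t\ge0}c^tx_{v_t}$$
when $v_0=v$. Let $N_v$ be the average of $H_{v'}$ over the destination $v'$ of a move from $v$.

Suppose that the chain starts at depth at most $n$, where $n>n_0$. It can be coupled with $(R_j)$ so that its depth at time $t$ is at most $n+\max_{j\le t}R_j$. Hence $|V|\le r^nW/c$, and the tails of the series are uniformly small in probability. The laws of the partial sums are weakly continuous in $(\Lambda,a,p)$. The same therefore holds for $H_v$ and $N_v$ at each fixed depth.

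By symmetry, we need only consider positive rays. On such a ray, write $x_n=ar^n$, and write $N_n$ for $N_v$ at depth $n$. For $n>n_0$ we have
$$N_n[x_n+1,\infty)\ge(1-e_n)\,p_n\big(1+w_1w_2(1-p_n)p_{n-1}\big). \tag{15}$$
To see this, consider two cases. Either the chain starts at depth $n+1$, or it starts at depth $n-1$ and immediately moves outward twice. In both cases the visit to depth $n+1$ contributes at least $3x_n$ to $V$. Negative terms occur only after the root is reached, which takes at least $n$ steps. With probability at least $1-e_n$, the sum of all terms from then on is at least $-r^n\ge-x_n$. This proves (15).

### Matching the medians

Let $Z(\Lambda)$ be the set of $(a,p)$ for which $x_n$ is a median of $N_n$ for every $n$. Medians are preserved under weak limits, so $Z$ has a closed graph. We show that for each $\Lambda$ and $a$ there is a $p$ with $(a,p)\in Z(\Lambda)$.

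For $\delta\in(0,1)$, let $\sigma_\delta(t)=\max(-1,\min(t/\delta,1))$ and
$$D_n(p)=\int\sigma_\delta(y-x_n)\,N_n(dy).$$
These functions are continuous on $\Pi$ and have the following signs on its faces.

- If $p_n=0$, the chain starts at depth $n-1$, and $V\le(1-c^T)x_n+c^TV'$. Here $T$ is the hitting time of the root, $c^\infty=0$, and $V'\sim H_o$ is symmetric and independent of $T$. Hence $D_n\le0$.
- If $p_n=1$, the chain never goes below depth $n$. Hence $D_n\ge0$.
- If $n>n_0$ and $p_n=\frac12+\eta$, then $D_n\ge0$ by (15).

Map $p$ to the point whose $n$th coordinate is the projection of $p_n-D_n(p)$ onto $[0,\bar p_n]$. By the Schauder–Tychonoff theorem, this map has a fixed point. The signs above force $D_n=0$ there for all $n$. Thus $N_n$ assigns mass at most $\frac12$ to each of $(x_n+\delta,\infty)$ and $(-\infty,x_n-\delta)$. Any limit point as $\delta\to0$ has the required medians.

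Now associate with $\Lambda$ the set of $\Lambda'\in\mathcal K$ that are carried by $Z(\Lambda)$. This set is convex, and it is nonempty by measurable selection. The correspondence has a closed graph because $Z$ does. A correspondence from a compact convex subset of a locally convex space to itself, with nonempty convex values and a closed graph, has a fixed point (Glicksberg 1952). We may therefore fix a $\Lambda$ that is carried by the compact set $Z=Z(\Lambda)$.

### Finite mass

On $Z$ we have $p_n<1$, since $p_n=1$ would give $N_n(x_n,\infty)=1$. By compactness, each $p_n$ is bounded away from one on $Z$.

The left-hand side of (15) is at most $\frac12$ on $Z$. Hence every limit point of $(p_{n-1},p_n)$, as $n\to\infty$ and $(a,p)$ varies in $Z$, lies in $[0,\frac12]^2$ and differs from $(\frac12,\frac12)$. For large $n$, the product of two consecutive odds $p_n/(1-p_n)$ is therefore bounded by a constant less than one. It follows that the weights
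$$\pi_n=\prod_{j=1}^{n-1}\frac{p_j}{1-p_j}$$
are summable, uniformly on $Z$. In particular, the chain started at the root returns there almost surely.

### Densities and supports

The first excursion from the root has countably many possible patterns of sign, depths and holding times. On each pattern, $V=\pm\omega a+c^TV'$, where $\omega>0$ and $T$ are constants. The variable $a$ has an absolutely continuous law, and $V'\sim H_o$ is independent of it. Thus $H_o$ has a density.

The chain can stay at the root for arbitrarily long, so $0$ lies in the support of $H_o$. By symmetry, $H_o(-\infty,x_n)>\frac12$. If $p_n=0$ at some point of $Z$, the chain from depth $n-1$ would reach the root almost surely. The inequality $V\le(1-c^T)x_n+c^TV'$ would then give $N_n(-\infty,x_n)>\frac12$, a contradiction. Hence $0<p_n<1$ on $Z$.

The chain can therefore wait at the root, travel directly to depth $n$ and back, and then wait for a long time. This shows that the support of $H_o$ contains $\pm c^t\omega_n[1,1/c]$ for all $t\ge0$, where $\omega_n\ge(1-c)(cr)^n\to\infty$. These sets cover $\mathbb R\setminus\{0\}$, so $H_o\in\mathcal D^+$. From every vertex $v$ on a ray in $Z$, the chain reaches the root almost surely. Hence $H_v\in\mathcal D^+$ as well.

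### The prediction space

For a vertex $v$ of expert $i$, put
$$F_v=w_iH_v+(1-w_i)N_v.$$
Conditioning on the first step shows that $H_v$ is the image of $F_v$ under $y\mapsto x_v+c(y-x_v)$. Thus $F_v\in\mathcal D^+$.

The measures $F_v$ and $H_v$ give the same mass to each side of $x_v$, and therefore so does $N_v$. It follows that $F_v$ has median $x_v$. At the root, this holds by symmetry. Consequently $H_v=F_v^{(c)}$.

Give the edge between depths $n-1$ and $n$ on the ray $(\pm,a,p)$ the weight $\pi_n\,\Lambda(da,dp)$, and normalize these weights to a probability measure. Draw an edge, and tell each expert the endpoint that belongs to her. If expert 1 sees $v$ and expert 2 sees $v'$, draw $Y$ from
$$w_1H_v+w_2H_{v'}=G_c(F_v,F_{v'}).$$
Given either endpoint, the other is distributed as the destination of a move of the chain. The conditional law of $Y$ given $v$ is therefore $F_v$, and likewise for $v'$. This proves (C1). Condition (C3) holds by construction. The two forecasts always have different medians, which proves (C2). ∎
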